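# Planar Location Problems with Line Barriers and Capacitated Passages

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Weber Problem with a line barrier, a new facility is located with respect to $M$ weighted existing facilities, and the barrier can be crossed only at $N$ passages. We ask whether a reduction to few convex problems survives if every passage has a capacity and demands may be split between passages.

We show that $O(M^2N^2\log^2N)$ unrestricted Weber Problems suffice, for every norm and for arbitrary weights and capacities. For the Euclidean norm, this bound on the number of different passage loads is sharp up to the factor $\log^2N$. For this norm and rational data we also obtain an algorithm that is polynomial in the input length and in the required number of digits. For a plane barrier in $\mathbb R^3$ the same approximation task is NP-hard.

## 1 Introduction

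A bridge, a border post or a gate in a plant can handle only a limited amount of traffic. Once it is full, the remaining traffic must make a detour, and this may change the best site for a new facility.

The *Weber Problem* asks for a point $X$ minimizing $\sum_m w_m d(X,Ex_m)$, where the $Ex_m$ are existing facilities with demands $w_m>0$ and $d$ is derived from a norm. Klamroth [10] studied the case that a line can be crossed only at passages $P_1,\dots,P_N$ (see also [11]). She reduced this non-convex problem to $O\big(\binom{M+N-1}{N-1}\big)$ unrestricted Weber Problems. In each of them the passages act as existing facilities whose weights are the amounts of traffic crossing there.

These amounts are unlimited in [10]. In the *Weber Problem with Capacitated Passages*, at most $c_n$ units may cross at $P_n$. A demand may be split between passages; otherwise even feasibility would contain the Partition problem.

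Without capacities each facility chooses its passage independently, and a polynomial bound can be obtained by overlaying shortest path maps, a technique used for example in [6]. With capacities the routes solve a transportation problem whose costs depend on $X$. Parametric flow problems can have exponentially many different solutions [4, 15], so it is not clear that few subproblems suffice. Capacitated connections appear in Huang, Batta, Klamroth and Nagi [9], who locate the connections for given flows and obtain discretization results and heuristics. Recent work on line barriers treats rectilinear distances [2]. We know of no earlier polynomial bound for the present problem.

The main idea is to assign the *unused* capacity to the passages instead of assigning the demand. Section 2 shows that each unit of unused capacity can be placed independently of all others. Section 3 derives the bound $O(M^2N^2\log^2N)$ for every norm, and polynomial algorithms for fixed semialgebraic norms, given a solver for the unrestricted problem. Section 4 proves two lower bounds for the Euclidean norm. The second shows that the extension to hyperplanes suggested in [10] becomes NP-hard under capacities, already in $\mathbb R^3$. Section 5 contains an example.

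Several tools have earlier sources. The crossing argument in Lemma 1 goes back to Monge (see [1]). Planarity has been used to keep groups of terminals consecutive in [5]. Theorem 1 resembles the threshold decomposition in [8], and Theorem 2 adapts the induction behind Sauer's lemma [13]. The network in Section 4.2 modifies the counting gadgets of [4, 15] and uses a concave quadratic term in the manner of [12].

## 2 General Results

Choose coordinates such that the barrier lies on the horizontal axis $L$ and $P_n=(t_n,0)$ with $t_1<\dots<t_N$, $N\ge2$. Let $F^1$ and $F^2$ be the closed upper and lower half-planes. As in [10], the two half-planes are searched separately, so we may assume $X\in F^1$.

The facilities in $F^1$ are reached directly. Their weighted sum of distances to $X$ is denoted by $h(X)$. From now on $Ex_1,\dots,Ex_M$, $M\ge1$, are the facilities in $F^2$. With capacities $c_n>0$, put

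$$e_{mn}=d(Ex_m,P_n),\quad s_n(X)=d(X,P_n),\quad W=\sum_m w_m,\quad C_n=\sum_{k\le n}c_k,\quad C=C_N .$$

If $C<W$, no location in $F^1$ is feasible. We therefore assume $C\ge W$.

A *plan* is a matrix $z\ge0$ with $\sum_n z_{mn}=w_m$. Its *loads* are $\lambda_n=\sum_m z_{mn}$, and it is *feasible* if $\lambda\le c$. Let $G(\lambda)$ be the least value of $\sum z_{mn}e_{mn}$ over all plans with loads $\lambda$. The objective function is

$$f(X)=\min_{\substack{0\le\lambda\le c\\ \sum\lambda_n=W}}\big(f_\lambda(X)+G(\lambda)\big),\qquad f_\lambda(X):=h(X)+\sum_n\lambda_n s_n(X). \tag{1}$$

Each $f_\lambda$ is the objective function of an unrestricted Weber Problem. A load vector attaining the minimum in (1) is called *optimal for $X$*.

We say that a sequence $\Delta_1,\dots,\Delta_N$ *zigzags* if there are indices $a_1<b_1\le a_2<b_2\le a_3<b_3$ such that the three differences $\Delta_{b_k}-\Delta_{a_k}$ are nonzero and alternate in sign.

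**Lemma 1** *If $Y$ and $Y'$ lie in the same closed half-plane $F^i$, then $\Delta_n=d(Y',P_n)-d(Y,P_n)$ does not zigzag.*

**Proof:** A zigzag persists under small perturbations. We may thus assume that $Y,Y'\notin L$ and, by symmetry, that $Y'$ is strictly farther from $L$ than $Y$. Write $P(t)=(t,0)$ and $\Delta(t)=d(Y',P(t))-d(Y,P(t))$. Let the line through $Y$ and $Y'$ meet $L$ in $P(p)$.

If $t$ lies between $p$ and $t'$, the segments $[Y',P(t)]$ and $[Y,P(t')]$ meet in the triangle $Y'P(p)P(t')$. The triangle inequality at the meeting point gives $\Delta(t')\le\Delta(t)$. Hence $\Delta$ is nondecreasing up to $p$ and nonincreasing afterwards, and no decrease is followed by an increase. □

We next consider a family of load vectors that does not depend on $X$. For $0\le\eta<C-W$ let

$$\lambda_n(\eta)=\text{length of }[C_{n-1},C_n]\cap[\eta,\eta+W].$$

Define the *window* $J(\eta)=\{\alpha,\dots,\beta\}$ by $C_{\alpha-1}\le\eta<C_\alpha$ and $C_{\beta-1}\le\eta+W<C_\beta$. Passages outside the window are empty, and those strictly between $\alpha$ and $\beta$ are full. As $\eta$ grows, load moves from $P_\alpha$ to $P_\beta$.

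Given *prices* $\omega_n$, $n\in J(\eta)$, facility $m$ is *tight* at $n$ if $n$ minimizes $e_{mn}+\omega_n$ over $J(\eta)$. The prices *support* a plan if $z_{mn}>0$ occurs only where $m$ is tight at $n$.

**Lemma 2** *There are plans $z(\eta)$ with loads $\lambda(\eta)$ and supporting prices $\omega(\eta)$ with the following property. On the interval where $n,n+1\in J(\eta)$, the difference $\omega_n(\eta)-\omega_{n+1}(\eta)$ is a right-continuous step function with at most $M$ jumps. The prices can be found by solving one transportation problem and $O(MN)$ maximum flow problems.*

**Proof:** For $\eta=0$ take an optimal primal and dual solution of the transportation problem defining $G(\lambda(0))$. Keeping the prices fixed, increase $\eta$ as far as possible by moving load from $\alpha$ to $\beta$ along tight pairs. This is a maximum flow problem. A passage leaving the window is dropped. A passage entering it receives a price so high that no facility is tight there.

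Suppose that the process is blocked. Draw an arc $k\to k'$ if some facility $m$ has $z_{mk}>0$ and is tight at $k'$. Then $\beta$ cannot be reached from $\alpha$. The largest reachable index $r$ therefore satisfies $r<\beta$.

*No facility that uses a passage $l\le r$ is tight at a passage $l'>r$.* Suppose that $m'$ violates this. Then $l$ is not reachable, so a path from $\alpha$ to $r$ jumps over $l$. It contains an arc $k\to k'$, belonging to a facility $m$, with $k<l<k'<l'$. Since neither $l$ nor $l'$ is reachable, $m$ is tight at neither of them. But $m$ is tight at $k,k'$ and $m'$ is tight at $l,l'$. Hence $e_{m'n}-e_{mn}$ is strictly smaller at $l$ and $l'$ than at $k$ and $k'$. This contradicts Lemma 1.

Now raise $\omega_\alpha,\dots,\omega_r$ by a common amount, until one of the facilities using these passages becomes tight beyond $r$. Such facilities exist because $\lambda_\alpha(\eta)>0$. The prices still support the plan, and of the consecutive differences only $\omega_r-\omega_{r+1}$ changes. Then resume increasing $\eta$.

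To count these steps, consider

$$\min_{n\in J(\eta),\,n\le r}(e_{mn}+\omega_n)-\min_{n\in J(\eta),\,n>r}(e_{mn}+\omega_n).$$

While it is defined, this quantity never decreases, either when the prices of an initial segment are raised or when the window moves. Each step at $r$ raises it from a negative value to zero for some $m$. There are thus at most $M$ steps at each $r$. The window changes at most $2N$ times. For each $\eta$ we keep the last prices obtained there. □

These prices determine an optimal load vector for every location.

**Theorem 1** *For $X\in F^1$ and $0\le\eta<C-W$, let $j_X(\eta)$ be the largest index maximizing $s_j(X)-\omega_j(\eta)$ over $j\in J(\eta)$. Then $j_X$ is nondecreasing, and the load vector*

$$\lambda^X_n:=c_n-\text{length of }\{\eta\mid j_X(\eta)=n\} \tag{2}$$

*is optimal for $X$.*

**Proof:** Replace $s_n(X)$ by $\tilde s_n=s_n(X)+\varepsilon t_n$. For small $\varepsilon>0$, $j_X(\eta)$ is the unique maximizer of $\tilde s_j-\omega_j(\eta)$ for every $\eta$. For each $m$, the number $u_{mn}=e_{mn}+\tilde s_n$ is a convex function of $t_n$.

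Let $z^*$ be an optimal feasible plan for the costs $u_{mn}$, with loads $\lambda^*$. By duality there are tolls $\tau^*_n\ge0$, zero at all passages that are not full, such that facility $m$ uses only passages minimizing $u_{mn}+\tau_n^*$. Put $H_n=\sum_{k\le n}(c_k-\lambda_k^*)$. We claim that

$$H_{j-1}<\eta<H_j\quad\Longrightarrow\quad j_X(\eta)=j. \tag{3}$$

Under this hypothesis $\tau_j^*=0$. Moreover $j\in J(\eta)$, because $C_{j-1}-W\le H_{j-1}$ and $H_j\le C_j$. Let $i=j_X(\eta)$ and $z=z(\eta)$, and define

$$\tau_k=(\tilde s_i-\omega_i(\eta))-(\tilde s_k-\omega_k(\eta)),\qquad k\in J(\eta).$$

Then $\tau_i=0$ and all other $\tau_k$ are positive. In $z$, facility $m$ uses only passages minimizing $u_{mk}+\tau_k$ over $J(\eta)$.

Suppose that $i<j$, and let

$$S=\{k\mid i<k<j,\ \tau_k>\tau_k^*\}\cup\{j,\dots,N\}.$$

The passages strictly between $i$ and $j$ are full in $z$. The passages $j,\dots,N$ carry $W-C_{j-1}+\eta$ in $z$, but only $W-C_{j-1}+H_{j-1}$ in $z^*$. So $z$ sends more through $S$ than $z^*$ does. Consequently there are a facility $m$ and passages $k\in S$, $l\notin S$ with $z_{mk}>0$ and $z^*_{ml}>0$. Note that $k>i$ and $l<j$.

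Put $k'=\min\{k,j\}$ and $l'=\max\{l,i\}$. Since $\tau_j^*=0$ we have $u_{ml}\le u_{mj}$, so convexity gives $u_{mk'}\le u_{mk}$. Since $\tau_i=0$ we have $u_{mk}\le u_{mi}$, so convexity gives $u_{ml'}\le u_{ml}$. The definition of $S$ yields $\tau_{l'}\le\tau_l^*$ and $\tau^*_{k'}<\tau_k$. Therefore

$$u_{mk}+\tau_k\le u_{ml'}+\tau_{l'}\le u_{ml}+\tau_l^*\le u_{mk'}+\tau^*_{k'}<u_{mk}+\tau_k,$$

a contradiction. The case $i>j$ is the mirror image. There the passages $1,\dots,j$ carry $C_j-\eta$ in $z$ and only $C_j-H_j$ in $z^*$.

This proves (3). As $j_X$ is a right-continuous step function, it is nondecreasing, and $\lambda^*=\lambda^X$. Since this holds for all small $\varepsilon>0$, the vector $\lambda^X$ is also optimal for $\varepsilon=0$. □

## 3 Algorithms

By Theorem 1 only the load vectors in $\Lambda:=\{\lambda^X\mid X\in F^1\}$ have to be examined. We first count them and then show how to find them.

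### 3.1 The number of subproblems

Let $H_n(X)=\sum_{k\le n}(c_k-\lambda_k^X)$. Then

$$j_X(\eta)\le n\iff\eta<H_n(X). \tag{4}$$

Split $\{1,\dots,N\}$ recursively into two intervals of nearly equal size. For each *gap* $n\in\{1,\dots,N-1\}$, exactly one interval $I_n$ is split between $n$ and $n+1$. We have $\sum_n|I_n|\le N\lceil\log_2N\rceil$.

By Lemma 2, $[0,C-W)$ can be divided into at most $(M+2)|I_n|$ intervals $Q$ on which $J(\eta)\cap I_n$ and all price differences within this set are constant. Each such pair $(n,Q)$ is called a *test at gap $n$*. The number of tests is at most

$$K:=(M+2)N\lceil\log_2N\rceil .$$

The test $(n,Q)$ is *active* at $X$ if $j_X(\eta)\in I_n$ for some $\eta\in Q$. In that case $j_X(\eta)$ is the largest maximizer over $J(\eta)\cap I_n$. It is therefore the same for all such $\eta$, and we call it the *winner*. The *outcome* of the test is $+$ if the winner is at most $n$, $-$ if it is larger, and $0$ if the test is not active.

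Number the tests by increasing depth of $I_n$ in the recursion. By induction on the depth, the earlier outcomes determine the set $\{\eta\mid j_X(\eta)\in I_n\}$. Hence they determine whether a test is active, and all outcomes together determine $j_X$.

**Lemma 3** *Let $X,X'\in F^1$ and $D_n=H_n(X)-H_n(X')$.*

*(a) There are no gaps $n_1<n_2<n_3$ at which $D_n$ is nonzero with alternating signs.*

*(b) If a test at gap $n$ has outcome $+$ at $X$ and outcome $-$ at $X'$, then $D_n>0$.*

**Proof:** Put $\Delta_k=s_k(X')-s_k(X)$. Adding the two inequalities that define the maximizers, one of which is strict by the tie rule, gives

$$j_X(\eta)\ne j_{X'}(\eta)\quad\Longrightarrow\quad\Delta_{j_{X'}(\eta)}>\Delta_{j_X(\eta)}. \tag{5}$$

The same holds for the two winners of a test that is active at both points.

(a) Suppose that the signs are $+,-,+$. Choose $\eta_k$ strictly between $H_{n_k}(X)$ and $H_{n_k}(X')$. Since $H_n$ is nondecreasing in $n$, we have $\eta_1<\eta_2<\eta_3$. By (4),

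$$j_X(\eta_1)<j_{X'}(\eta_1)\le j_{X'}(\eta_2)<j_X(\eta_2)\le j_X(\eta_3)<j_{X'}(\eta_3).$$

By (5), $\Delta$ zigzags, contrary to Lemma 1. The other sign pattern is symmetric.

(b) Let $a=j_X(\eta)\le n$ and $b=j_{X'}(\eta')>n$ be the winners, with $\eta,\eta'\in Q$. Then $\Delta_a<\Delta_b$. Suppose that $D_n\le0$. By (4),

$$\eta<H_n(X)\le H_n(X')\le\eta'.$$

Thus $k=j_{X'}(\eta)\le n$. This index is not in $I_n$, since it would otherwise be the winner $b$. Hence $k<a$. Likewise $k'=j_X(\eta')>b$. Now (5) gives $\Delta_k>\Delta_a$ and $\Delta_b>\Delta_{k'}$, so $\Delta$ again zigzags. □

**Theorem 2** *For every norm and all positive weights and capacities,*

$$|\Lambda|\le1+\tfrac12K(K+1)=O(M^2N^2\log^2N).$$

**Proof:** A *pattern of length $i$* is the sequence of the first $i$ outcomes at some $X\in F^1$. A pattern of length $i-1$ *branches* if it can be continued both by $+$ and by $-$. Every other pattern has exactly one continuation. It suffices to show that at most $i$ patterns of length $i-1$ branch.

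Let test $i$ be at gap $n$, and let $\sigma\ne\sigma'$ be branching patterns. A *conflict* is a test with outcomes $(+,-)$ or $(-,+)$ in $(\sigma,\sigma')$. These are its two possible *directions*. The first test at which $\sigma$ and $\sigma'$ differ is a conflict, because earlier outcomes determine activity.

Choose points $X,X'$ with patterns $\sigma,\sigma'$. By Lemma 3(b), a conflict at gap $k$ fixes the sign of $D_k$, whichever points are chosen. On the other hand, both patterns branch, so the points can be chosen to give $D_n$ either sign. It follows that there is no conflict at gap $n$. By Lemma 3(a), it also follows that conflicts on the same side of $n$ have the same direction, and that conflicts on different sides have opposite directions.

Interchange $+$ and $-$ in all tests at gaps larger than $n$. Then all conflicts between two branching patterns have the direction of their first difference. List the branching patterns lexicographically, with $-$ before $+$. Every conflict between an earlier and a later pattern now has direction $(-,+)$.

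Select one conflict for each consecutive pair in the list. No test is selected twice, since it would then have outcome $+$ in one pattern and $-$ in a later one. Only $i-1$ tests are available, so the list contains at most $i$ patterns. □

By Theorem 1, the minimum in (1) may be restricted to $\lambda\in\Lambda$. For every planar norm, a Weber Problem has an optimal solution in the convex hull of its existing facilities [14]. So $f_\lambda$ attains its unrestricted minimum in $F^1$, and we obtain the following reduction.

**Corollary 1** *The minimum of $f$ over $F^1$ equals $\min_{\lambda\in\Lambda}\big(G(\lambda)+\min_{\mathbb R^2}f_\lambda\big)$. The optimal locations in $F^1$ are exactly the points of $F^1$ that minimize $f_\lambda$ for some $\lambda$ attaining this minimum.*

### 3.2 Line barriers with $N$ capacitated passages

**Algorithm 1:**

For each feasible half-plane, taken as $F^1$, do

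1. Compute the prices $\omega(\eta)$ of Lemma 2.
2. Form the distinct functions $s_b(X)-s_a(X)-\omega_b(\eta)+\omega_a(\eta)$ with $a<b$ in $J(\eta)$. List all sign vectors that they take on $F^1$.
3. For each sign vector determine $j_X$ and the load vector (2). Remove duplicates to obtain $\Lambda$.
4. For each $\lambda\in\Lambda$ compute $G(\lambda)$ and solve the unrestricted Weber Problem with objective function $f_\lambda$.

Output: the solutions, within their respective half-planes, with the least value of $f_\lambda+G(\lambda)$.

A half-plane with no facilities opposite to it needs only one unrestricted problem.

By Lemma 2 there are $O(MN^3)$ functions in Step 2. Suppose that the norm is fixed and has a semialgebraic unit ball, as $l_p$ does for rational $p$. Then the sign of each function is determined by the signs of a bounded number of polynomials of bounded degree in two variables. All realizable sign vectors of such a family can be listed with polynomially many arithmetic operations, and in polynomial bit time if the coefficients are rational [3].

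For these norms, in the real number model with distances evaluated at unit cost, Algorithm 1 therefore needs time

$$O(M^2N^2\log^2N\cdot T)+\mathrm{poly}(M,N),$$

where $T$ is the time for one unrestricted problem. For the Euclidean norm neither the real number model nor an assumed solver is needed.

**Corollary 2** *For $d=l_2$ and a feasible instance with rational data, a location whose value is within $2^{-b}$ of the optimum can be computed in time polynomial in $b$ and the input length.*

**Proof:** Lemma 1 concerns one half-plane at a time, and Theorem 1 uses only the convexity of distances along $L$. All results thus remain valid if the $e_{mn}$ are measured in a second norm.

Take the norm $\max_{u\in U}|u\cdot v|$. Here $U$ contains the coordinate vectors and, for each nonzero vector $Ex_m-P_n$, a rational unit vector close to its direction. With polynomially many bits this changes $f$ by at most $2^{-b-3}$, and it makes all $e_{mn}$ rational.

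The numbers in Lemma 2 then keep a common denominator and gain $O(1)$ bits per step. Steps 1 to 3 and the computation of $G(\lambda)$ take polynomial time. The convex problems in Step 4 are solved and evaluated to within $2^{-b-3}$ by the ellipsoid method [7]. □

## 4 Limits of the Reduction

### 4.1 Line barriers

A grid construction, in which the capacities do not even bind, shows that Theorem 2 is sharp up to its logarithmic factor.

**Theorem 3** *Let $d=l_2$, and let $M$ and $N\ge4$ be even. There is an instance with $M^2(N-2)^2/16$ load vectors, each of which is the only optimal load vector for some $X\in F^1$.*

**Proof:** Let $t_n=n$, $c_n=M$, $w_m=1$ and $\varepsilon=1/(4MN)$. Place the facilities at $(\theta R,-R^2)$ for $\theta=m\varepsilon$ and $\theta=1+m\varepsilon$, where $m=1,\dots,M/2$. For $X=(x,Ry)$ with $y>0$, the route through $P_n$ has length

$$\text{const}+\frac{(n-x-\theta y)^2}{2Ry}+O(R^{-2}),$$

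where the constant does not depend on $n$. For large $R$, a facility therefore uses the passage nearest to $x+\theta y$, if that passage is unique.

Choose integers $1\le a<N/2<b<N$ and $1\le p,q\le M/2$, and solve

$$x+(p-\tfrac12)\varepsilon y=a+\tfrac12,\qquad x+y+(q-\tfrac12)\varepsilon y=b+\tfrac12 .$$

Then $0<y<2N$. Exactly $p-1$ facilities of the first group use $P_a$, and the others use $P_{a+1}$. Exactly $q-1$ facilities of the second group use $P_b$, and the others use $P_{b+1}$. These loads determine $(a,b,p,q)$. One value of $R$ serves for all of the finitely many choices. □

Each of these points $X$ becomes the unique optimal location if a sufficiently heavy facility is placed there. So none of the load vectors can be omitted from a list that is to work for all demands in $F^1$.

### 4.2 Plane barriers in $\mathbb R^3$

Formula (1) also defines the problem for a plane in $\mathbb R^3$ with finitely many point passages. In this setting Corollary 2 fails unless P = NP.

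**Theorem 4** *For $d=l_2$ in $\mathbb R^3$, one plane barrier with capacitated passages, and rational data, it is NP-hard to compute the optimal value to within $2^{-b}$, where $b$ is given in unary.*

**Proof:** We first encode Partition in a network and then realize the network geometrically.

*The network.* Let $a_1,\dots,a_k$ be positive integers with sum $A$. Put $p_i=2(2^iA+a_i)$, $q_i=2^{i+1}A$ and $D=\sum p_i$. Each of the sequences $p$ and $q$ has every term larger than the sum of the preceding ones.

The gadget for $p$ has nodes $U_i,V_i$ for $0\le i\le k$, with source $U_k$ and sink $V_k$. For $1\le i\le k$, layer $i$ consists of the arcs

$$(U_i,U_{i-1}),\quad(V_{i-1},V_i),\quad(V_i,U_{i-1}),\quad(V_{i-1},U_i).$$

Their flows are restricted to $[-p_i/2,D]$. Let $y_i$ be the net flow leaving $U_i$ in layer $i$, and let $y_0=0$. By flow conservation, the first two arcs together carry $y_{i-1}+y_i$ and the last two carry $y_{i-1}-y_i$. Hence

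$$|y_i|\le y_{i-1}+p_i .$$

Conversely, every such sequence is realized by dividing each of the two amounts equally between its two arcs.

The affine cost $\Gamma_p=\sum_i(2p_iy_{i-1}+p_i^2)$ satisfies

$$\Gamma_p-y_k^2=\sum_i\big((y_{i-1}+p_i)^2-y_i^2\big)\ge0 .$$

Equality means that $y_i=\pm(y_{i-1}+p_i)$ for all $i$. By induction, it can be attained exactly for the flow values $y_k=\pm p_1\pm\dots\pm p_k$.

Join the gadgets for $p$ and $q$ in series. For a flow of value $y$ put $\Phi=\Gamma_p+\Gamma_q-2y^2\ge0$. Its minimum is zero if and only if a signed sum of the $p_i$ equals a signed sum of the $q_i$. The two sums must then use the same signs, since different signed sums of the $q_i$ differ by at least $8A$. So $\min\Phi=0$ if and only if $\sum\pm a_i=0$ is solvable. Otherwise $\min\Phi\ge1$, because the concave function $\Phi$ attains its minimum at an integral flow.

*Passages and weights.* Number the nodes $1,\dots,N$, with source $1$ and sink $N$. Arc $m$ has flow $\varphi_m$, lower bound $l_m<0$, and coefficient $\gamma_m$ in $\Gamma_p+\Gamma_q$. Let $P_n=(n,n^2,0)$, and introduce a facility of weight $D-l_m$ for each arc $m$.

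A flow corresponds to the plan in which the facility of arc $m=(u,v)$ sends $\varphi_m-l_m$ through $P_v$ and $D-\varphi_m$ through $P_u$. For $1<n<N$ let $c_n$ be the load of $P_n$ under the zero flow, and let $c_1=c_N=W$. Flows then correspond exactly to those plans in which each facility uses only the two ends of its arc and $P_2,\dots,P_{N-1}$ are full. For these plans $\nu:=\sum_n n\lambda_n$ equals $\nu_0+(N-1)y$, where $\nu_0$ belongs to the zero flow.

*Positions.* Put $\tau(n)=4Nn(n-1)(N-n)$ and $\theta=(N-1)^2/(2W)$. For $m=(u,v)$ and a parameter $B\ge2$ define

$$Q_m(n)=B\Big(\frac{2N}{u+v}(n-u)^2(n-v)^2-\tau(n)\Big)+\theta\gamma_m\frac{n-u}{v-u}+\frac{2\nu_0n}{W}.$$

The quartic $Q_m(n)-n^4$ has a positive leading coefficient and no cubic term. Up to an additive constant it therefore equals $\big((n-\xi_m)^2+(n^2-\zeta_m)^2\big)/r_m$, with rational $\xi_m,\zeta_m$ and $r_m>0$.

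Let $Ex_m=(\xi_m,\zeta_m,-Rr_m)$, and let $X(x)=(x,\tfrac12,R)$ for $1\le x\le N$. The estimate $|\sqrt{\rho^2+\delta}-\rho-\delta/(2\rho)|\le\delta^2/(8\rho^3)$, valid for $\rho>0$ and $\delta\ge0$, gives

$$2R\,\big(e_{mn}+s_n(X(x))\big)=\kappa_m+Q_m(n)-2xn+x^2+O(R^{-2}),$$

where $\kappa_m$ is rational and independent of $n$ and $x$.

Sum this over a feasible plan. Apart from the error term, the best choice of $x$ is $\nu/W\in[1,N]$. Up to a known constant, the resulting value is

$$B\,\Pi(z)+\theta\sum_{m,n}z_{mn}\gamma_m\frac{n-u}{v-u}-\frac{(\nu-\nu_0)^2}{W}, \tag{6}$$

where

$$\Pi(z)=\sum_{m,n}z_{mn}\frac{2N}{u+v}(n-u)^2(n-v)^2+\sum_n\tau(n)(c_n-\lambda_n).$$

The function (6) is concave in $z$, so it is minimized by an integral plan. The penalty $\Pi$ vanishes on the plans that come from flows and is at least $1$ on all other integral feasible plans. Choose $B$ larger than the range of the last two terms of (6). The minimum is then attained at a flow, where (6) equals $\theta\Phi$ plus a known constant. Next choose $R$ so large that the total error is below $\theta/8$.

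*Confining the new facility.* Place facilities of weight $\Omega>C$ at $X(1)$ and $X(N)$. The lower half-space is then infeasible. At distance $\rho$ from the segment $[X(1),X(N)]$, the sum of distances to its ends exceeds $N-1$ by at least $\rho^2/(\rho+N)$. This follows by comparing $\rho$ with the minor semi-axis of the ellipsoid through the point with these two foci. The remaining cost falls by at most $W\rho$. Since $\Omega>2W$, leaving the segment gains at most $2W^2N/\Omega$. Choose $\Omega$ so that this is below $\theta/(16R)$.

All numbers have polynomial length. The optimal value $f^*$ satisfies $|2Rf^*-\kappa-\theta\min\Phi|<\theta/4$ for a known rational $\kappa$. Computing $f^*$ to within $\theta/(8R)$ thus decides Partition. □

## 5 Example

Let $d=l_2$. The passages are $(-9,0)$, $(0,0)$ and $(9,0)$, with capacities $(2,3,2)$. The facilities $Ex_1=(0,-12)$ and $Ex_2=(0,-40)$ both have weight $2$. Their distances to the passages are $(15,12,15)$ and $(41,40,41)$.

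Here $C-W=3$. On $[0,1)$, $[1,2)$ and $[2,3)$ the windows are $\{1,2\}$, $\{1,2,3\}$ and $\{2,3\}$. The prices $(0,1,0)$ serve throughout.

Add a facility of weight $8$ at $(-4.5,6)$. Then $F^2$ is infeasible, and this point solves every subproblem. Theorem 1 gives the four subproblems in Table 1.

| Region of $X$ | $j_X$ on the three intervals | $\lambda^X$ | $G(\lambda)$ | $G(\lambda)+\min f_\lambda$ |
|---|---|---|---|---|
| $s_1\le s_2-1$ | $2,3,3$ | $(2,2,0)$ | 106 | 136.00 |
| $s_2-1<s_1\le s_3$ | $1,3,3$ | $(1,3,0)$ | 105 | 135.00 |
| $s_2-1\le s_3<s_1$ | $1,1,3$ | $(0,3,1)$ | 105 | 142.27 |
| $s_3<s_2-1$ | $1,1,2$ | $(0,2,2)$ | 106 | 150.55 |

Table 1: The four subproblems

The optimal value is $135$, compared with $134$ without capacities. The optimal plan splits the demand of $Ex_2$, so its load vector does not occur among the subproblems of [10].

## 6 Conclusions

With splittable demands, the Weber Problem with a line barrier and capacitated passages reduces to $O(M^2N^2\log^2N)$ unrestricted Weber Problems under every norm. In the Euclidean case $\Omega(M^2N^2)$ different load vectors can be needed even without binding capacities. The worst-case number thus grows by at most a factor of order $\log^2N$ when capacities are imposed. For a plane barrier in $\mathbb R^3$, approximation to a prescribed number of digits is NP-hard.

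We do not know whether the factor $\log^2N$ is necessary. The complexity of the capacitated problem for several parallel line barriers also remains open.
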